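# The sharp threshold for spectral free addition from quantum unique ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baskerville, Keating, Mezzadri, Najnudel and Granziol assert that a random symmetric matrix with quantum unique ergodicity (QUE) adds freely to every independent matrix, and use this to predict the outliers of neural network Hessians. We show that the assertion is false as stated and determine exactly how far its hypothesis must be strengthened. Suppose that the overlaps of the eigenvectors with any $n$ fixed directions are within $\varepsilon=o(1)$ of their Haar law in total variation. This forces free addition if and only if $n=N^{1-o(1)}$, or $n\ge2$ and $\varepsilon$ is smaller than every power of the dimension $N$. No invariance, local law, concentration or moment assumption is needed. We also prove the predicted outlier formula from QUE in two directions.

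## 1. Introduction

The Hessian of a neural network's loss on a batch of data is the sum of a deterministic matrix $D$, the true Hessian, and a sampling noise $X$. Its bulk and its outliers depend on how the eigenvectors of $X$ sit relative to those of $D$. The law of $X$ is unknown, so one would like to know how little information about its eigenvectors determines the spectrum of $X+D$.

For Haar distributed eigenvectors the picture is classical. The spectral measure of the sum converges to the free convolution $\mu\boxplus\nu$ of the limiting measures of the summands [Voi91, CŚ06]. Without spikes, the extreme eigenvalues converge to its edges [CM14, GM20]. Spikes produce outliers located by a subordination function [BGN11, BBCF17]. Freeness survives with much less randomness, for instance under signed permutation invariance together with delocalisation [AF14], for random subsets of incoherent frames [Kun23], and for unitary designs [FKP23]. These results retain an exact symmetry, a supply of independent variables, or agreement with all Haar moments up to some degree.

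Baskerville, Keating, Mezzadri, Najnudel and Granziol [BKM+22] proposed a hypothesis of a different kind. It is QUE in the form proved for generalised Wigner matrices by Bourgade and Yau [BY17]: the overlaps of the eigenvectors with any one fixed direction are asymptotically Gaussian. Their main theorem, Theorem 3.4, states that QUE, an isotropic local law and concentration of the spectral measure imply free addition with every $D$. There is reason for caution. Gaussian generalised Wigner matrices have QUE, but in general they are only free over the diagonal [Shl96]. Moreover, the proof of Lemma 3.3 in [BKM+22] replaces a difference of two products by a product of differences.

We determine which hypotheses of this kind do imply free addition. Write $\mathrm{QUE}(n,\varepsilon)$ when the overlaps with any $n$ fixed directions are jointly within $\varepsilon$ of their Haar law in total variation. For $\varepsilon_N\to0$, Theorem 3.7 shows that $\mathrm{QUE}(n_N,\varepsilon_N)$ forces free addition if and only if the following condition holds.

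> **(T)** For every $A\ge1$ and all sufficiently large $N$, either $n_N\ge N^{1-1/A}$, or else $n_N\ge2$ and $\varepsilon_N\le N^{-A}$.

Thus one direction never suffices, even with zero error, and this refutes Theorem 3.4 of [BKM+22]. Two directions suffice at superpolynomial accuracy. At accuracy $N^{-100}$, even $N^{0.99}$ directions do not. The counterexamples exist for every pair of compactly supported limiting measures other than point masses.

Under (T) we also show that each outlier predicted in [BKM+22] beyond the edge of the bulk is present. If $n_N\ge2$ and $\log(1/\varepsilon_N)\gg(\log N)^2$, there are no others beyond the edge (Theorem 4.2). To our knowledge, neither free addition nor the absence of spurious outliers was previously known to follow from statistics in a bounded number of directions.

The proofs draw on several earlier ideas. The positive result writes $\det^{-1/2}$ as an integral over one vector, which is the bosonic part of the supersymmetric formula used in [BKM+22]. Our observation is that its second moment involves only two directions, yet controls all traces. Second moments of characteristic polynomials were used to exclude outliers for i.i.d. matrices in [BCGZ22]. For many directions we use the cycle estimator of [LNW14]. One counterexample hides a relation in a long product of group elements, as in leakage-resilient cryptography [MV13], and is analysed by the Fourier method of [DS81].

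Section 2 sets up the model. Section 3 proves the threshold theorem, Section 4 treats outliers, and Section 5 discusses what remains open. Appendix A contains an estimate on the orthogonal group.

**Notation.**

- $\operatorname{tr}=N^{-1}\operatorname{Tr}$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$.
- $\hat\mu_S$ is the empirical spectral measure of a symmetric matrix $S$, and $\lambda_1(S)\ge\lambda_2(S)\ge\cdots$ are its eigenvalues. Convergence of measures is weak convergence.
- $g_\mu(z)=\int(z-x)^{-1}d\mu(x)$, and $\mathtt l(\mu),\mathtt r(\mu)$ are the endpoints of the support of $\mu$.
- $dq$ is the uniform probability measure on the unit sphere of $\mathbb R^N$.

## 2. Random matrix model for batch Hessians

### 2.1. The model

Let $X=U\Lambda U^T$ be a random real symmetric $N\times N$ matrix, with $U$ orthogonal and $\Lambda$ diagonal. The batch size scaling of the noise is absorbed into $X$. Let $D$ be real symmetric and independent of $(U,\Lambda)$. With $O$ Haar distributed on $O(N)$ and independent of everything else, put
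$$H=X+D,\qquad \bar X=O\Lambda O^T,\qquad \bar H=\bar X+D.$$
We write $\mathbb E_\Lambda$ for conditional expectation given $\Lambda$.

### 2.2. Quantum unique ergodicity in several directions

**Definition 2.1.** $X$ has $\mathrm{QUE}(n,\varepsilon)$ if, for every deterministic $N\times n$ matrix $Q$, the laws of $(\Lambda,U^TQ)$ and $(\Lambda,O^TQ)$ are within $\varepsilon$ in total variation.

The entries of $U^TQ$ are the overlaps of the eigenvectors with the columns of $Q$. It suffices to check the definition for orthonormal columns. The property is preserved by decreasing $n$, by a deterministic orthogonal change of basis, and by replacing $\Lambda$ with a function of $\Lambda$.

The QUE of [BY17, BKM+22] asks that, for a unit vector $q$, the squares of finitely many coordinates of $\sqrt N\,U^Tq$ have the moments of squared independent Gaussians, up to a small power of $1/N$. This is implied by $\mathrm{QUE}(1,0)$.

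### 2.3. Known results for Haar eigenvectors

In (H1)–(H3), $\Lambda$ and $D$ are deterministic and uniformly bounded in norm. In (H1) and (H3) we also assume $\hat\mu_\Lambda\to\mu$ and $\hat\mu_D\to\nu$.

**(H1)** $\bar X$ and $D$ are asymptotically free with respect to $\mathbb E\operatorname{tr}$ [CŚ06]. In particular, $\mathbb E\operatorname{tr}\bar H^k$ converges to the $k$-th moment of $\mu\boxplus\nu$.

**(H2)** If $F$ is $L$-Lipschitz for $\|\cdot\|_{HS}$ on the orthogonal orbit of $\Lambda$, then, with an absolute constant $c>0$,
$$\mathbb P\big(|F(\bar X)-\mathbb EF(\bar X)|>t\big)\le2\exp\!\big(-cNt^2/(L\|\Lambda\|)^2\big).$$
This is concentration on $SO(N)$ [AGZ10, Section 4.4]. The law of $\bar X$ is unchanged if $O$ is drawn from $SO(N)$.

**(H3)** If the extreme eigenvalues of $\Lambda$ and $D$ converge to the endpoints of the supports of $\mu$ and $\nu$, then those of $\bar H$ converge in probability to $\mathtt l(\mu\boxplus\nu)$ and $\mathtt r(\mu\boxplus\nu)$. This follows from the large deviation principle of [GM20] with $\beta=1$, whose rate function is positive away from the edge.

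**(H4)** Let $x,d$ be free self-adjoint elements with laws $\mu,\nu$ in a tracial von Neumann algebra. There is an analytic self-map $\omega$ of the upper half-plane such that the conditional expectation of $(z-x-d)^{-1}$ given $d$ is $(\omega(z)-d)^{-1}$ [Bia98]. In particular, $g_{\mu\boxplus\nu}=g_\nu\circ\omega$.

A limit that holds along every deterministic sequence with $\hat\mu_\Lambda\to\mu$ holds uniformly over any shrinking sequence of neighbourhoods of $\mu$. It therefore holds in probability when $\Lambda$ is random and $\hat\mu_\Lambda\to\mu$ in probability. We use this remark whenever we condition on $\Lambda$ or $D$.

## 3. The threshold for spectral free addition

### 3.1. Intermediate results on QUE in two directions

Let $T_j$ be the Chebyshev polynomials, so that
$$(1-2ux+u^2)^{-1/2}=\exp\Big(\sum_{j\ge1}T_j(x)\frac{u^j}{j}\Big)\tag{3.1}$$
for small $u$. Define polynomials $P_k(y)=P_k(y_1,\dots,y_k)$ by
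$$\exp\Big(\sum_{j\ge1}y_j\frac{u^j}j\Big)=\sum_{k\ge0}P_k(y)u^k .$$
Their coefficients are nonnegative, and
$$P_k(y)=y_k/k+\text{a polynomial in }y_1,\dots,y_{k-1}.\tag{3.2}$$
Comparison with $y_j=b^j$ shows that $|P_k(y)|\le b^k$ whenever $|y_j|\le b^j$ for all $j\le k$.

**Lemma 3.1.** *For every real symmetric $N\times N$ matrix $S$ and all real $a_1,\dots,a_k$,*
$$P_k\big((\operatorname{Tr}T_j(S)-a_j)_j\big)=\int P_k\big((NT_j(q^TSq)-a_j)_j\big)\,dq .$$

*Proof.* For small real $u$, the matrix $B=(1+u^2)I-2uS$ is positive definite. A Gaussian integral in polar coordinates gives $\det(B)^{-1/2}=\int(q^TBq)^{-N/2}dq$. By (3.1), this reads
$$\exp\Big(\sum_j\operatorname{Tr}T_j(S)\frac{u^j}j\Big)=\int\exp\Big(\sum_jNT_j(q^TSq)\frac{u^j}j\Big)dq .$$
Multiply by $\exp(-\sum_{j\le k}a_ju^j/j)$ and compare coefficients of $u^k$. ∎

**Lemma 3.2.** *Suppose that $X$ has $\mathrm{QUE}(2,\varepsilon)$, that $D$ is deterministic, and that $\|\Lambda\|+\|D\|\le R$ for a constant $R\ge1$. Let $\chi(x)=\max(-1,\min(x,1))$, and put*
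$$a_j=\mathbb E_\Lambda\operatorname{Tr}T_j(\chi(\bar H)),\qquad Y_j=\operatorname{Tr}T_j(H)-a_j .$$
*Then, for all $0<\rho<1$ and $k\ge1$,*
$$\mathbb E\,P_k(Y)^2\le C(\rho,R)\,\rho^{-2k}+2\big(\varepsilon+\mathbb P(\|\bar H\|>1)\big)(4RN)^{2k}.\tag{3.3}$$

*Proof.* Put $\bar Y_j=\operatorname{Tr}T_j(\bar H)-a_j$. We have $|a_j|\le N$, and $|T_j|\le(2R)^j$ on $[-R,R]$. So for $S=H$ or $\bar H$, the $j$-th argument of $P_k$ on either side of Lemma 3.1 is at most $(4RN)^j$ in modulus.

By that lemma, $P_k(Y)^2$ is an integral over two unit vectors $q_1,q_2$, with integrand bounded by $(4RN)^{2k}$. Since
$$q^THq=(U^Tq)^T\Lambda(U^Tq)+q^TDq,$$
for fixed $q_1,q_2$ the integrand is a function of $(\Lambda,U^Tq_1,U^Tq_2)$. Hence
$$\big|\mathbb EP_k(Y)^2-\mathbb EP_k(\bar Y)^2\big|\le2\varepsilon(4RN)^{2k}.\tag{3.4}$$

On the event $\|\bar H\|\le1$, $\bar Y_j$ equals $Z_j=\operatorname{Tr}T_j(\chi(\bar H))-a_j$. The function $T_j\circ\chi$ is $j^2$-Lipschitz. By the Hoffman–Wielandt inequality, its trace is $\sqrt Nj^2$-Lipschitz in the matrix. So (H2) bounds the sub-Gaussian norm of $Z_j$ by $CRj^2$.

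By the triangle inequality, the sub-Gaussian norm of $\sum_j\rho^j|Z_j|/j$ is bounded in terms of $\rho$ and $R$. Finally,
$$\rho^k|P_k(Z)|\le\exp\Big(\sum_j\rho^j|Z_j|/j\Big),$$
so $\mathbb EP_k(Z)^2\le C(\rho,R)\rho^{-2k}$. The event $\|\bar H\|>1$ contributes at most $\mathbb P(\|\bar H\|>1)(4RN)^{2k}$ to $\mathbb EP_k(\bar Y)^2$. Together with (3.4), this proves (3.3). ∎

### 3.2. Comparison with Haar eigenvectors

**Proposition 3.3.** *Suppose that $X$ has $\mathrm{QUE}(n_N,\varepsilon_N)$, where $\varepsilon_N\to0$ and (T) holds. Let $D$ be deterministic, and let $\|\Lambda\|+\|D\|$ be bounded by a constant. For each fixed $k$ and all deterministic unit vectors $v=v_N$,*
$$\operatorname{tr}H^k-\mathbb E_\Lambda\operatorname{tr}\bar H^k\to0,\qquad v^TH^kv-\mathbb E_\Lambda v^T\bar H^kv\to0\tag{3.5}$$
*in probability.*

*Proof.* Rescale so that $\|\Lambda\|+\|D\|\le1/2$, and apply (T) with $A=2k+3$. By passing to subsequences, we may treat its two alternatives separately.

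*Case 1: $n_N\ge2$ and $\varepsilon_N\le N^{-A}$.* For fixed $t\in[0,1/2]$, let $H_t=H+tvv^T$ and $\bar H_t=\bar H+tvv^T$. Let $Y^t,\bar Y^t$ be the corresponding variables from Lemma 3.2, with $R=1$. Here $\chi(\bar H_t)=\bar H_t$.

By (3.3), $\mathbb EP_j(Y^t)^2=O(1)$ for $j\le k+1$. By (3.2) and induction, $Y^t_1,\dots,Y^t_{k+1}$ are tight. Taking $t=0$ proves the first limit, with an error of order $1/N$ in probability.

The difference $P_j(Y^t)-P_j(Y^0)$ is also an integral over one direction. As in (3.4), for $j\le k+1$,
$$\mathbb E\big(P_j(Y^t)-P_j(Y^0)\big)^2=\mathbb E\big(P_j(\bar Y^t)-P_j(\bar Y^0)\big)^2+O(1/N).$$
Now $\operatorname{Tr}T_i(\bar H_t)-\operatorname{Tr}T_i(\bar H)$ is a polynomial, independent of $N$, in the numbers $v^T\bar H^lv$ with $l<i$. It is therefore $O(1)$-Lipschitz in $\bar X$. By (H2), all moments of $\bar Y^t_i-\bar Y^0_i$ tend to zero, while those of $\bar Y^0_i$ stay bounded. So the right-hand side above tends to zero.

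Using (3.2) and tightness again, we get $Y_j^t-Y_j^0\to0$ in probability for $j\le k+1$. Consequently
$$\operatorname{Tr}\big(H_t^{k+1}-H^{k+1}\big)-\mathbb E_\Lambda\operatorname{Tr}\big(\bar H_t^{k+1}-\bar H^{k+1}\big)\to0$$
in probability for each $t$. This expression is a polynomial in $t$ of degree at most $k+1$, so its coefficients tend to zero by interpolation. Its linear coefficient is $k+1$ times the second expression in (3.5).

*Case 2: $n_N\ge N^{1-1/A}$.* Let $w=\lfloor n_N/(k+1)\rfloor$. Take independent $N\times w$ standard Gaussian matrices $G_0,\dots,G_k$, and put $G=(G_0,\dots,G_k)$ and $\Xi_i=G_iG_i^T/w$. Let $B$ be $I/N$ or $vv^T$, so that $\|B\|_{HS}\le1$. Define
$$F(S)=\operatorname{Tr}(B\,\Xi_0S\,\Xi_1S\cdots S\,\Xi_k).$$
For a deterministic matrix $C$, Wick's formula gives
$$\mathbb E\big(\operatorname{Tr}C(\Xi_i-I)\big)^2\le\frac2w\|C\|_{HS}^2,\qquad \mathbb E\|C\Xi_i\|_{HS}^2=\Big(1+\frac{N+1}w\Big)\|C\|^2_{HS}\le\frac{3N}w\|C\|^2_{HS}.$$
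Apply these bounds to the telescoping sum
$$F(S)-\operatorname{Tr}BS^k=\sum_{i=0}^k\operatorname{Tr}\big(B\,\Xi_0S\cdots\Xi_{i-1}S\,(\Xi_i-I)S^{k-i}\big).$$
Uniformly over deterministic $S$ with $\|S\|\le1$, we obtain
$$\|F(S)-\operatorname{Tr}BS^k\|_{L^2}\le(k+1)N^{-1/2}(3N/w)^{(k+1)/2}=O(N^{-1/4}).\tag{3.6}$$

By (3.6) and (H2), $F(\bar H)-\mathbb E_\Lambda\operatorname{Tr}B\bar H^k\to0$ in probability. But $F(H)$ is determined by $G$ and $G^THG$, hence by $(G,\Lambda,U^TG)$. Applying QUE conditionally on $G$ gives $F(H)-\mathbb E_\Lambda\operatorname{Tr}B\bar H^k\to0$ in probability. A second use of (3.6) proves both limits. ∎

### 3.3. Ensembles with QUE that do not add freely

In this subsection $\Lambda$ and $D$ are deterministic, and
$$\|\Lambda\|,\|D\|\le R,\qquad\operatorname{tr}\Lambda^2-(\operatorname{tr}\Lambda)^2\ge1/R.\tag{3.7}$$
We assume that $\hat\mu_D\to\nu$, where $\nu$ is not a point mass, and we fix an integer $m\ge1$. Constants may depend on $R,m,\nu$. All estimates are uniform in $\Lambda$ subject to (3.7).

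**A basis adapted to $D$.** There are $a\in\mathbb R$ and $\gamma,\kappa>0$ such that, for large $N$, at least $\kappa N$ eigenvalues of $D$ exceed $a+\gamma$ and at least $\kappa N$ lie below $a-\gamma$. Put $M=2\lfloor\kappa N/(2m)\rfloor$. Form $mM$ disjoint pairs $e^+,e^-$ of orthonormal eigenvectors, one from each group, and replace each pair by $(e^+\pm e^-)/\sqrt2$.

Arrange the resulting basis into blocks $1,\dots,2m$ of size $M$ and a remaining block $0$. We can do this so that the only nonzero off-diagonal blocks of $D$ are
$$D_{2j,2j+1}=D_{2j+1,2j}=\Gamma_j,\qquad j=1,\dots,m,$$
where $\Gamma_j$ is diagonal and $\Gamma_j\ge\gamma I$. Block $2m+1$ means block $1$, and $j$ is read modulo $m$.

**The construction.** Let $V$ be Haar on $O(N)$. Choose measurably polar decompositions
$$(V\Lambda V^T)_{2j-1,2j}=W_j^\circ S_j,\qquad W^\circ_j\in O(M),\quad S_j\ge0 .$$
For $W\in O(M)^m$, let $K_W$ be the block diagonal matrix with $W_j$ in block $2j-1$ and identities elsewhere. Let $G$ be block diagonal with $g_j$ in both blocks $2j-1$ and $2j$ and the identity in block $0$. Here $g_1,\dots,g_m$ are independent Haar matrices in $O(M)$, independent of $V$.

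For a random $W$ independent of $(V,G)$, define
$$U=K_WGK_{W^\circ}^TV,\qquad X=U\Lambda U^T=K_WX'K_W^T .$$
The matrix $X'$ is independent of $W$, and its blocks $X'_{2j-1,2j}=g_jS_jg_j^T$ are positive semidefinite. Denote the diagonal blocks of $K_WG$ by $O_{2j-1}=W_jg_j$ and $O_{2j}=g_j$. The *Haar case* is that in which $W_1,\dots,W_m$ are independent and Haar distributed.

**Lemma 3.4.**

*(a) In the Haar case, $U$ is Haar distributed.*

*(b) Suppose that, for all $M\times n$ matrices $Q_1,\dots,Q_m$, the law of $(W_j^TQ_j)_{j\le m}$ is within $\varepsilon$ in total variation of its law in the Haar case. Then $X$ has $\mathrm{QUE}(n,\varepsilon)$.*

*(c) The variables $\sigma_j=\operatorname{Tr}(X'_{2j-1,2j}\Gamma_j)$ are nonnegative. For some $c>0$, they all exceed $cN$ with probability tending to one.*

*Proof.* In the Haar case, $K_WG$ is Haar on the subgroup $O(M)^{2m}$ and independent of $V$. The same is then true of $K_WGK_{W^\circ}^T$, which gives (a).

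The matrix $U^TQ$ depends on $W$ only through the products $W_j^TQ_j$, where $Q_j$ is row block $2j-1$ of $Q$. So (b) follows from (a).

For (c), positivity gives
$$\sigma_j\ge\gamma\operatorname{Tr}S_j\ge(\gamma/R)\,\|(V\Lambda V^T)_{2j-1,2j}\|_{HS}^2 .$$
An off-diagonal entry of $V\Lambda V^T$ has second moment
$$\frac{N(\operatorname{tr}\Lambda^2-(\operatorname{tr}\Lambda)^2)}{(N-1)(N+2)}.$$
The squared Hilbert–Schmidt norm above therefore has mean of order $N$. By (H2), the norm itself has variance $O(1/N)$, and (c) follows. ∎

**Proposition 3.5.** *For $m=1$, there is a law of $W$ for which $X$ has $\mathrm{QUE}(1,0)$ and, for some $c>0$ and all large $N$,*
$$\mathbb E\operatorname{tr}H^4\le\mathbb E\operatorname{tr}\bar H^4-c .$$

*Proof.* Since $M$ is even, there is an antisymmetric orthogonal $M\times M$ matrix. Let $J$ be its conjugate by a Haar orthogonal matrix. Let $\xi$ be the first coordinate of an independent uniform unit vector in $\mathbb R^M$, and put
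$$W=\xi I+\sqrt{1-\xi^2}\,J .$$
This matrix is orthogonal. For a unit vector $q$, the vector $Jq$ is uniform on the unit sphere of $q^\perp$, so $W^Tq$ is uniform on the whole sphere. Lemma 3.4(b) gives $\mathrm{QUE}(1,0)$.

The law of $W$ is invariant under $W\mapsto-W$. Also $\mathbb E\xi^2=1/M$ and $\mathbb EJ_{ab}J_{cd}=(\delta_{ac}\delta_{bd}-\delta_{ad}\delta_{bc})/(M-1)$. Hence
$$\mathbb EW_{ab}W_{cd}=\frac{\delta_{ac}\delta_{bd}}M+\frac{\delta_{ab}\delta_{cd}-\delta_{ad}\delta_{bc}}M ,$$
where the first term is the Haar value. For matrices $C,C'$ of bounded norm, it follows that:

- $\mathbb E\operatorname{Tr}(CWC'W^T)$ differs from its Haar value by $O(1)$;
- $\mathbb E\operatorname{Tr}(CWCW)$ differs from its Haar value by $-(\operatorname{Tr}C)^2/M+O(1)$.

Now $\operatorname{Tr}H^4$ is $2\operatorname{Tr}(XDXD)$ plus terms of the form $\operatorname{Tr}X^iD^j$. Expanding the latter in eigenvectors of $D$ shows that their expectations are fixed by $\mathrm{QUE}(1,0)$.

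Write $K_W^TDK_W=B+F+L+L^T$. Here $F$ consists of the block $W^TD_{11}W$ in position $(1,1)$, $L$ consists of the block $\Gamma_1W$ in position $(2,1)$, and $B$ does not depend on $W$. Expand
$$\operatorname{Tr}(XDXD)=\operatorname{Tr}\big[\big(X'(B+F+L+L^T)\big)^2\big]$$
and compare each term with the Haar case.

- The $B,B$ term is unchanged. Terms of odd degree in $W$ have mean zero in both cases.
- The $F,F$ term is $\operatorname{Tr}[(X_{11}D_{11})^2]$. It is a function of $V$ and $O_1=Wg_1$, whose joint law is the same in both cases.
- The $F,B$ and $L,L^T$ terms have the form $\operatorname{Tr}(CWC'W^T)$.
- The $L,L$ and $L^T,L^T$ terms both equal $\operatorname{Tr}(CWCW)$ with $C=X'_{12}\Gamma_1$.

Therefore
$$\mathbb E\operatorname{tr}H^4-\mathbb E\operatorname{tr}\bar H^4=-\frac{4\,\mathbb E\sigma_1^2}{MN}+O(1/N),\tag{3.8}$$
and Lemma 3.4(c) completes the proof. ∎

**Proposition 3.6.** *Let $A\ge1$ be an integer and $m=32A(A+3)$. There is a law of $W$ such that, for some $c>0$ and all large $N$, $X$ has $\mathrm{QUE}(n,N^{-A})$ for every $n\le N^{1-1/A}$, and*
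$$\mathbb E\operatorname{tr}H^{2m}\ge\mathbb E\operatorname{tr}\bar H^{2m}+c .$$

*Proof.* Take $W_1,\dots,W_{m-1}$ independent and Haar, and put $W_m=(W_1\cdots W_{m-1})^{-1}$. With $\delta=1/(2A)$, we have $n\le M^{1-\delta}$ for large $N$. Lemma A.1 bounds the distance in Lemma 3.4(b) by $M^{-A-3/2}\le N^{-A}$. This proves the QUE assertion.

Expand $\operatorname{Tr}(X+D)^{2m}$ over closed walks of $2m$ steps on the blocks, with each step labelled $X$ or $D$. The number of walks does not depend on $N$. We have
$$O_1O_2^TO_3O_4^T\cdots O_{2m-1}O_{2m}^T=I ,$$
and the $O_i$ with $i\ne2m-1$ are independent and Haar. Each $O_i$ occurs once in this relation, so any $2m-1$ of them are independent and Haar. They are also independent of $V$. Thus a term that does not involve some $O_i$ has the same mean as in the Haar case.

A term does not involve $O_i$ if no $X$-step has an end at block $i$. Nor does it if no $D$-step has an end there, because then each visit to $i$ produces $O_i^TO_i=I$. There are only $4m$ ends in total. So in each remaining walk, every block $1,\dots,2m$ is the end of exactly one step of each type. If the term is nonzero, its $D$-steps are the pairs $\{2j,2j+1\}$, and its $X$-steps form a perfect matching $\pi$. The term equals
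$$\sum_{x\in\{1,\dots,M\}^{2m}}\ \prod_{\{i,i'\}\in\pi}(X'_{ii'})_{x_ix_{i'}}\prod_{j=1}^m(\Gamma_j)_{x_{2j}x_{2j}}(W_{j+1})_{x_{2j}x_{2j+1}}.\tag{3.9}$$
In the Haar case its mean is zero. For our law, Schur orthogonality (formula (A.1) for the defining representation) gives
$$\mathbb E\prod_{j=1}^m(W_j)_{\alpha_j\beta_j}=M^{1-m}\prod_{j=1}^m\delta_{\beta_j\alpha_{j+1}} .$$

Averaging (3.9) over $W$ therefore imposes $x_{2j-1}=x_{2j}$ for all $j$. The result is $M^{1-m}$ times a product of traces, each of size $O(M)$. There is one trace for each cycle of the multigraph $\pi\cup\pi_0$, where $\pi_0=\{\{2j-1,2j\}:j\le m\}$.

If $\pi\ne\pi_0$, there are at most $m-1$ cycles and the contribution is $O(1)$. If $\pi=\pi_0$, as for the walk $1,2,\dots,2m,1$, the contribution is $M^{1-m}\sigma_1\cdots\sigma_m\ge0$. By Lemma 3.4(c), its mean is at least a positive multiple of $N$. ∎

### 3.4. Main result

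**Theorem 3.7.** *Let $1\le n_N\le N$ and $\varepsilon_N\to0$.*

*(i) Suppose that (T) holds. Let $X$ have $\mathrm{QUE}(n_N,\varepsilon_N)$, and let $D$ be an independent symmetric matrix, deterministic or random. If $\hat\mu_X\to\mu$ and $\hat\mu_D\to\nu$ in probability, for arbitrary probability measures $\mu,\nu$ on $\mathbb R$, then*
$$\hat\mu_{X+D}\to\mu\boxplus\nu\quad\text{in probability.}$$

*(ii) Suppose that (T) fails. Let $\Lambda,D$ be any deterministic, uniformly bounded sequences with limiting spectral measures $\mu,\nu$, neither of which is a point mass. Then there are random orthogonal matrices $U$ such that $X=U\Lambda U^T$ has $\mathrm{QUE}(n_N,\varepsilon_N)$, but $\hat\mu_{X+D}$ does not converge in probability to $\mu\boxplus\nu$.*

*Proof.* (i) By conditioning, we may take $D$ deterministic. Move each eigenvalue of $X$ and $D$ to the nearest point of $[-R,R]$. Call the resulting matrices $X^R,D^R$, and their limiting measures $\mu^R,\nu^R$. The matrix $X^R$ still has $\mathrm{QUE}(n_N,\varepsilon_N)$. Proposition 3.3 and (H1) give $\hat\mu_{X^R+D^R}\to\mu^R\boxplus\nu^R$ in probability.

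By interlacing, the Kolmogorov distance between $\hat\mu_{X+D}$ and $\hat\mu_{X^R+D^R}$ is at most
$$\hat\mu_X(\{|x|>R\})+\hat\mu_D(\{|x|>R\}).$$
Let $N\to\infty$ and then $R\to\infty$. Free convolution is weakly continuous [BV93], so (i) follows.

(ii) Condition (3.7) holds for some $R$ and all large $N$. Since (T) fails, one of the following occurs:

- $n_N=1$ for infinitely many $N$;
- for some integer $A$, both $n_N<N^{1-1/A}$ and $\varepsilon_N>N^{-A}$ hold for infinitely many $N$.

For all large such $N$, use Proposition 3.5 or Proposition 3.6 respectively. For the other $N$, take $U$ Haar. By (H1), some expected moment of $\hat\mu_{X+D}$ fails to converge to that of $\mu\boxplus\nu$. The norms are uniformly bounded, so this rules out convergence in probability. ∎

**Corollary 3.8.** *There are matrices $X,D$ that satisfy all the hypotheses of [BKM+22, Theorem 3.4] but not its conclusion.*

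*Proof.* Let $\Lambda$ contain the ordered eigenvalues of a GOE matrix with limiting support $[-2,2]$. Let $D$ have eigenvalues $\pm1$ in asymptotically equal numbers. Apply the construction of Proposition 3.5 conditionally on $\Lambda$.

For each $q$, the pair $(\Lambda,U^Tq)$ has exactly its GOE law. So QUE and concentration of the spectral measure hold as they do for the GOE. The isotropic local law [KY13] also holds: each $q^T(z-X)^{-1}q$ has its GOE law, and general bilinear forms follow by polarisation.

Condition (3.7) holds with $R=3$ on an event of probability tending to one. On that event the conditional expected fourth moment stays below its free value by a fixed amount. As in the proof of Theorem 3.7(ii), free addition fails. ∎

**Remark 3.9.** In this example, when $4\mid N$, one can take $M=N/2$ and $\Gamma_1=I$. The quarter-circle law gives $\sigma_1/M\to8/(3\pi\sqrt2)$. By (3.8), the limiting expected fourth moment is $7-64/(9\pi^2)$, while the free value is $7$.

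**Remark 3.10.** Case 1 of Proposition 3.3 uses only polynomial test functions. For bounded $X$ and $D$, total variation can therefore be replaced by a moment hypothesis. It suffices that, given $\Lambda$, each joint moment of $q_1^TXq_1$ and $q_2^TXq_2$ agree with its Haar value up to $O(N^{-A})$ for every $A$, uniformly in $\Lambda$ and the unit vectors $q_1,q_2$.

## 4. Outliers of the batch Hessian

### 4.1. Excluding spurious outliers

Convergence of spectral measures says nothing about individual eigenvalues. To control them we use Lemma 3.2 at degrees much larger than $\log N$.

**Lemma 4.1.** *In the setting of Lemma 3.2, let $\varepsilon'_N=\varepsilon_N+\mathbb P(\|\bar H\|>1)$, and suppose that $\log(1/\varepsilon_N')/(\log N)^2\to\infty$. Then $\mathbb P(\|H\|\ge1+t)\to0$ for every $t>0$.*

*Proof.* Choose integers $L$ with $L/\log N\to\infty$ and $\varepsilon'_N(4RN)^{2L}\le1$. Put $\rho=(1+t)^{-1/2}$, fix $\rho_1\in(\rho,1)$, and define
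$$\Phi(u)=\sum_{k=0}^LP_k(Y)u^k .$$
By (3.3), applied with a radius in $(\rho_1,1)$, we have $\mathbb E\max_{|u|\le\rho_1}|\Phi(u)|\le C$. Fix $b>1$. We show that, for large $N$, $\|H\|<1+t$ on the event that this maximum is at most $b$. That event has probability at least $1-C/b$, so the lemma will follow.

Let $u_i$ be the zeros of $\Phi$. Since $\Phi(0)=1$, Jensen's formula shows that at most $\ell=\lceil\log b/\log(\rho_1/\rho)\rceil$ of them lie in $|u|<\rho$. Comparing Taylor coefficients of $\log\Phi$ gives
$$Y_k=-\sum_iu_i^{-k},\qquad1\le k\le L .$$
Expanding each $\log|1-u/u_i|$ in a Fourier series on $|u|=\rho$ gives
$$\frac k\pi\int_0^{2\pi}\log|\Phi(\rho e^{\mathrm i\phi})|\,e^{-\mathrm ik\phi}d\phi=-\sum_{|u_i|\ge\rho}(\rho/u_i)^k-\sum_{|u_i|<\rho}(\overline{u_i}/\rho)^k .$$
On this circle, $\log|\Phi|$ is at most $\log b$ and has nonnegative mean. The mean of its modulus is therefore at most $2\log b$. Combining the two identities,
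$$Y_k\le-\operatorname{Re}\sum_{|u_i|<\rho}u_i^{-k}+\rho^{-k}(\ell+4k\log b).\tag{4.1}$$

Let $k_0$ be the least even integer with $\rho^{-k_0}\ge N$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le h\le4^\ell$ such that $k=hk_0$ satisfies $\operatorname{Re}u_i^{-k}\ge0$ for every zero with $|u_i|<\rho$. This $k$ is $O(\log N)$, so $k\le L$ for large $N$. Then (4.1) gives
$$Y_k\le\rho^{-k}(\ell+4k\log b).$$

Since $k$ is even, $T_k\ge-1$ on $\mathbb R$, and $T_k(x)\ge|x|^k$ for $|x|\ge1$. If $\|H\|\ge1+t$, it follows that
$$Y_k\ge\rho^{-2k}-2N\ge\rho^{-k}(\rho^{-k}-2).$$
These two bounds are incompatible for large $N$, because $k\ge k_0\to\infty$. ∎

### 4.2. Locations and overlaps of the outliers

We now take the spiked Hessian model of [BKM+22], with the following assumptions.

- $\mu$ and $\nu$ are compactly supported.
- $\hat\mu_X\to\mu$, and the extreme eigenvalues of $X$ converge to $\mathtt l(\mu)$ and $\mathtt r(\mu)$, all in probability.
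- $D$ is deterministic and $\hat\mu_D\to\nu$.
- $D$ has fixed spikes $\theta_1>\dots>\theta_p>\mathtt r(\nu)$ and $\theta_{p+1},\dots,\theta_{p+p'}<\mathtt l(\nu)$, with orthonormal eigenvectors $v_j$. Its other eigenvalues lie within $o(1)$ of $[\mathtt l(\nu),\mathtt r(\nu)]$.

Put $r_*=\mathtt r(\mu\boxplus\nu)$. The function $\omega$ of (H4) extends analytically to $(r_*,\infty)$, where it is real, has positive derivative and tends to infinity. This is standard, and it also follows from Step 1 below. For $j\le p$, define
$$\zeta_j=\inf\{x>r_*:\omega(x)>\theta_j\}.$$
When $\zeta_j>r_*$, it is the location $\omega^{-1}(\theta_j)$ predicted in [BKM+22].

**Theorem 4.2.** *In this model, let $X$ have $\mathrm{QUE}(n_N,\varepsilon_N)$ with $\varepsilon_N\to0$. The following limits hold in probability, for $j\le p$.*

*(i) If (T) holds, then for $\operatorname{Im}z>0$,*
$$v_j^T(z-H)^{-1}v_j\to\frac1{\omega(z)-\theta_j}.$$
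*In particular, if $\zeta_j>r_*$, the distance from $\zeta_j$ to the spectrum of $H$ tends to zero.*

*(ii) If $n_N\ge2$ and $\log(1/\varepsilon_N)/(\log N)^2\to\infty$, with $\varepsilon_N=0$ allowed, then*
$$\lambda_j(H)\to\zeta_j,\qquad\lambda_{p+1}(H)\to r_* .$$
*If $\zeta_j>r_*$, a unit eigenvector $\psi_j$ for $\lambda_j(H)$ satisfies $(v_j^T\psi_j)^2\to1/\omega'(\zeta_j)$.*

The statements at the left edge follow by changing signs. The finite rank reduction below follows [BGN11, BBCF17]. For the use of spectral measures in the direction of a spike, see also [CDG22].

*Proof.* Move the eigenvalues of $X$ into $[\mathtt l(\mu),\mathtt r(\mu)]$, and the unspiked eigenvalues of $D$ into $[\mathtt l(\nu),\mathtt r(\nu)]$. On an event of vanishing probability, replace $\Lambda$ by the matrix of quantiles of $\mu$, so that $\hat\mu_\Lambda$ always lies in a deterministic shrinking neighbourhood of $\mu$. These changes preserve QUE and alter $H$ by a matrix whose norm tends to zero in probability. It suffices to prove the resolvent and eigenvalue limits after making them.

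Put $r=\mathtt r(\nu)$, $V=(v_1,\dots,v_{p+p'})$ and $\Theta=\operatorname{diag}(\theta_j-r)$. Define
$$D_0=D-V\Theta V^T,\qquad H_0=X+D_0,\qquad \bar H_0=\bar X+D_0,\qquad B(z)=V^T(z-H_0)^{-1}V .$$

*Step 1: the limit of $B(z)$.* Let $v$ be a deterministic unit vector in the range of $V$, so that $D_0v=rv$. Choose $\eta>0$ with $\nu(\{r-\eta\})=0$. Let $\Pi$ be the spectral projection of $D_0$ for $(r-\eta,r]$, and put $D^\eta=D_0+(r-D_0)\Pi$. Then $\|D^\eta-D_0\|\le\eta$.

The matrix $\mathbb E_\Lambda(z-\bar X-D^\eta)^{-1}$ commutes with every orthogonal transformation of the range of $\Pi$, so it is scalar on that range. Therefore
$$\mathbb E_\Lambda v^T(z-\bar H_0)^{-1}v=\frac{\mathbb E_\Lambda\operatorname{tr}\big(\Pi(z-\bar H_0)^{-1}\big)}{\operatorname{tr}\Pi}+O\big(\eta/(\operatorname{Im}z)^2\big).$$
By (H1) and (H4), the quotient converges to the $\nu$-average of $(\omega(z)-x)^{-1}$ over $x\in(r-\eta,r]$. This average is the Stieltjes transform of a probability measure dominated by a multiple of $\mu\boxplus\nu$.

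Letting $\eta\to0$, we find that the left-hand side converges to
$$\frac1{\omega(z)-r}=g_{\mu_0}(z),$$
where $\mu_0$ is a probability measure carried by the support of $\mu\boxplus\nu$. The identity $\omega=r+1/g_{\mu_0}$ gives the stated properties of $\omega$, and shows that $\omega>r$ on $(r_*,\infty)$.

By Proposition 3.3, the spectral measure of $H_0$ at $v$ converges to $\mu_0$ in probability. Polarisation gives $B(z)\to(\omega(z)-r)^{-1}I$.

*Step 2: proof of (i).* The resolvent identity gives
$$V^T(z-H)^{-1}V=(I-B(z)\Theta)^{-1}B(z)\to\operatorname{diag}\big((\omega(z)-\theta_j)^{-1}\big).$$
If $\zeta_j>r_*$, the limiting spectral measure of $H$ at $v_j$ thus has an isolated atom of mass $1/\omega'(\zeta_j)$ at $\zeta_j$. This proves (i).

*Step 3: proof of (ii).* The hypothesis implies (T). Fix $t>0$. By (H3) and (H2), the spectrum of $\bar H_0$ lies in $[\mathtt l(\mu\boxplus\nu)-t,\ r_*+t]$, except with probability $O(e^{-cN})$. Map this interval affinely onto $[-1,1]$ and apply Lemma 4.1. Since $t$ is arbitrary, $\mathbb P(\lambda_1(H_0)<x)\to1$ for every $x>r_*$. Step 1 now gives $B(x)\to(\omega(x)-r)^{-1}I$ for these real $x$.

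When $\lambda_1(H_0)<x$, conjugate $x-H$ by $(x-H_0)^{-1/2}$. Sylvester's law of inertia shows that the number of eigenvalues of $H$ above $x$ equals the number of eigenvalues of $\Theta B(x)$ above $1$. If $\omega(x)$ is not a spike, this number is
$$\#\{j\le p:\theta_j>\omega(x)\}$$
with probability tending to one. Also, by Theorem 3.7(i), for each fixed $j$ and $t>0$ we have $\lambda_j(H)\ge r_*-t$ with probability tending to one. The eigenvalue limits follow.

Finally, if $\zeta_j>r_*$, then with probability tending to one $\lambda_j(H)$ is the only eigenvalue in a small neighbourhood of $\zeta_j$. Its weight $(v_j^T\psi_j)^2$ in the spectral measure at $v_j$ converges to the mass of the atom found in Step 2. ∎

## 5. Conclusion

Eigenvector statistics in one direction cannot determine the spectrum of a sum, however accurately they are known. Statistics in two directions determine it at superpolynomial accuracy. At any fixed polynomial accuracy, $N^{1-o(1)}$ directions are necessary and sufficient. The outlier formula of [BKM+22] holds under QUE in two directions at the accuracy of Theorem 4.2(ii).

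Condition (T) characterises the QUE hypotheses that force free addition. A particular ensemble may add freely for other reasons, as Wigner matrices do, and we do not claim that the Hessians of trained networks meet the condition. The counterexamples show that a justification of free addition for such Hessians needs more than the usual universality of eigenvector statistics. We do not know whether the rate $(\log N)^2$ in Theorem 4.2(ii) is optimal, and we have not treated spurious eigenvalues in interior gaps of the bulk.

## Appendix A. Haar matrices with a product constraint

**Lemma A.1.** *Let $0<\delta<1$, $m\ge24/\delta$ and $1\le n\le M^{1-\delta}$, with $M$ sufficiently large in terms of $\delta$. Let $W_1,\dots,W_{m-1}$ be independent and Haar on $O(M)$, and put $W_m=(W_1\cdots W_{m-1})^{-1}$. For any $M\times n$ matrices $Q_1,\dots,Q_m$, the law of $(W_j^TQ_j)_{j\le m}$ is within $M^{3/2-\delta m/16}$ in total variation of its law for $m$ independent Haar matrices.*

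*Proof.* We may assume that each $Q_j$ has orthonormal columns. Then $W_j^TQ_j$ lies in the Stiefel manifold $\mathcal S=O(M)/O(M-n)$.

We use the decomposition of $L^2(\mathcal S)$ for $2n<M$ [Gel74]. Its irreducible constituents are the real representations $(\rho_\lambda,V_\lambda)$ on traceless tensors of symmetry type $\lambda$, where $\lambda$ is a partition with at most $n$ rows. The restriction of $V_\lambda$ to $SO(M)$ is absolutely irreducible with highest weight $\lambda$. Its multiplicity, which is the dimension of its $O(M-n)$-fixed subspace, is the Schur function value $s_\lambda(1^n)$. Write $d_\lambda=\dim V_\lambda$.

*The Fourier coefficients.* An orthonormal basis for the functions of $W^TQ_j$ consists of
$$\sqrt{d_\lambda}\,\langle f,\rho_\lambda(W)e\rangle .$$
Here $e$ runs over an orthonormal basis of $V_\lambda$, and $f$ over an orthonormal basis of the vectors fixed by the stabiliser of $Q_j$.

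For Haar $W$, Schur orthogonality reads
$$\mathbb E\big[\langle f,\rho_\lambda(W)e\rangle\,\rho_{\lambda'}(W)\big]=\mathbf 1_{\lambda=\lambda'}\,fe^T/d_\lambda .$$
Substitute the definition of $W_m$ and integrate out $W_1,\dots,W_{m-1}$. A product of $m$ basis functions has mean zero unless all $m$ partitions coincide, and in that case
$$\mathbb E\prod_{j=1}^m\langle f_j,\rho_\lambda(W_j)e_j\rangle=d_\lambda^{1-m}\prod_{j=1}^m\langle e_j,f_{j+1}\rangle,\qquad f_{m+1}=f_1.\tag{A.1}$$
The sum of squares of the nonconstant Fourier coefficients of our law on $\mathcal S^m$ is therefore
$$\Sigma=\sum_{\lambda\ne\emptyset}d_\lambda^2\big(s_\lambda(1^n)/d_\lambda\big)^m .$$
If $\Sigma$ is finite, the Peter–Weyl theorem shows that the law has an $L^2$ density. Its total variation distance from the uniform law is then at most $\frac12\sqrt\Sigma$.

*The dimensions.* Put
$$\Delta_\lambda=\prod_{(i,j)\in\lambda}\Big(1+\frac Mj\Big)=\prod_i\binom{M+\lambda_i}{\lambda_i}.$$
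Since $V_\lambda$ embeds in $\bigotimes_i\operatorname{Sym}^{\lambda_i}\mathbb R^M$, we have $d_\lambda\le\Delta_\lambda$.

Let $r=\lfloor M/2\rfloor$. Every factor in Weyl's dimension formula for $SO(M)$ is at least one. Keeping only the roots of the subsystem $A_{r-1}$ gives $d_\lambda\ge s_\lambda(1^r)$. For large $M$ we have $r-n\ge M/4$, so the hook-content formula gives
$$\frac{d_\lambda}{s_\lambda(1^n)}\ge\prod_{(i,j)\in\lambda}\frac{r+j-i}{n+j-i}\ge\prod_{(i,j)\in\lambda}\Big(1+\frac M{8\max(n,j)}\Big)\ge\Delta_\lambda^{\delta/8}.$$
The last step uses $1+x/8\ge(1+x)^{1/8}$ and, for $j<n$,
$$1+M/n\ge1+M^\delta\ge(1+M/j)^\delta .$$

*Summation.* We have $\Delta_\lambda\ge M$ for $\lambda\ne\emptyset$. Summing over partitions with at most $n$ rows,
$$\sum_\lambda\Delta_\lambda^{-1}\le\Big(\sum_{k\ge0}\binom{M+k}k^{-1}\Big)^n=\Big(\frac M{M-1}\Big)^n\le e .$$
Since $\delta m/8\ge3$, it follows that
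$$\Sigma\le\sum_{\lambda\ne\emptyset}\Delta_\lambda^{2-\delta m/8}\le e\,M^{3-\delta m/8},$$
which proves the lemma. ∎
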